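# Multilabel Segmentation with Symmetry Prior: An ETH-Tight Bound for Axes of Rational Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorelick, Li and Veksler segment several non-touching objects with shape priors using double expansion. Their approximation guarantee covers the energy without the shape term. We determine the running time that any such guarantee requires for their symmetry prior when the axes are tilted. Fix $m\ge3$ axis directions of rational slope, and consider square images with $N$ pixels. If all angles between the axes are multiples of $45^\circ$, a global minimum can be found in time $2^{O(N^{1-\epsilon})}$ for some $\epsilon>0$. Otherwise it can be found in time $2^{O(N/\log N)}$, and under the Exponential Time Hypothesis (ETH) no algorithm running in time $2^{o(N/\log N)}$ comes even within a factor $2^N$. In that case the same bounds hold for a single move that offers one more label than double expansion.

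## 1 Introduction

Shape priors make segmentation energies more informative, but they can make optimization harder. Gorelick, Li and Veksler [9] study an energy for $m$ objects separated by background, with star, compact or mirror symmetry priors. They strengthen expansion [4] to *double expansion*, in which a pixel may keep its label, take a new label $\alpha$, or become background. Without the shape term, every local minimum is within a factor $m$ of the optimum.

It is natural to try to extend this guarantee to the shape term, or to enlarge the move further. We study both questions for the symmetry prior introduced in [9]. That prior takes one axis per object, and [9] uses vertical axes for simplicity. With vertical axes, dynamic programming over rows minimizes the energy on a square image in time $2^{O(\sqrt N)}$.

We show that the directions of the axes matter a great deal. With two vertical axes and one of slope 2, the optimal running time under ETH is $2^{\Theta(N/\log N)}$, both for exact minimization and for approximation. More generally, we determine which fixed lists of rational directions have this complexity. The lower bound holds because three mirrors can simulate a permutation network with constant image area per network node. The upper bound holds because any fixed number of mirrors with fixed rational directions leaves separators of size $O(N/\log N)$.

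The closest hardness result we know is by Li, Shekhovtsov and Huber [13], who show that planar three-label energy minimization is exp-APX-complete. They allow arbitrary pairwise potentials, and planar instances can still be solved in time $2^{O(\sqrt N)}$. For star shapes, a maximum weight region decomposable into a fixed number of stars can be found in polynomial time [8]. Tight bounds of the form $2^{\Theta(n/\log n)}$ are known, for different reasons, for subgraph problems on planar graphs [3]. We know of no earlier tight bound for symmetry priors.

Our tools come from several areas. Affine maps of the line and solvable groups are known to give poor expanders [12, 14], and the rate $n/\log n$ occurs as the separation profile of several solvable groups [10]. Our upper bound is a quantitative version, for rounded reflections, of the standard passage from almost invariant measures [7] to sets with small boundary [5, 15]. Our lower bound uses Beneš routing [2]. Descriptions of butterfly networks by groups go back to [1].

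## 2 Energy

We identify the plane with $\mathbb C$. The image $\mathcal P$ is an axis-parallel square of $N$ points of $\mathbb Z[\mathrm i]$. The labels are $\{0,1,\dots,m\}$, where $0$ is the background. The energy of [9] is

$$f(\mathbf x)=\sum_{p\in\mathcal P}u_p(x_p)+\sum_{(p,q)\in\mathcal N}v_{pq}(x_p,x_q)+f^s(\mathbf x).\tag{1}$$

Here $u_p\ge0$, and $\mathcal N$ is the 4- or 8-neighborhood. The potential $v_{pq}$ is $0$ for equal labels, $w_{pq}>0$ if exactly one label is $0$, and $\infty$ for two different objects.

Giving a pixel the *list* $A$ means setting $u_p(l)=0$ for $l\in A$ and $u_p(l)=K$ otherwise, where $K$ is the shape penalty below.

### 2.1 Symmetry Prior

Let $\sigma_a(z)=\rho_a\bar z+t_a$, with $|\rho_a|=1$, be the reflection in the axis of object $a$. Write $[z]$ for a nearest point of $\mathbb Z[\mathrm i]$. Let $\mathcal S^a$ consist of the pairs $(p,[\sigma_ap])$ with both points in $\mathcal P$. Then

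$$f^s(\mathbf x)=K\sum_{a=1}^m\#\{(p,q)\in\mathcal S^a:\text{exactly one of }x_p,x_q\text{ equals }a\}.\tag{2}$$

A pair is *exact* if $q=\sigma_ap$. All our proofs remain valid if only exact pairs are kept.

We count the vertical direction as having rational slope. An axis of rational slope has $\rho_a\in\mathbb Q(\mathrm i)$. Throughout, $m$ is fixed and the positions of the axes are part of the input.

### 2.2 Complexity Model

Upper bounds count arithmetic operations on potentials, with the sets $\mathcal S^a$ given. For lower bounds we assume ETH. By the sparsification lemma [11], ETH implies that 3-SAT with at most $s$ variables and $s$ clauses cannot be solved in time $2^{o(s)}$.

## 3 Optimization

**Optimization with Double Expansion:** A small example shows how symmetry carries information across the image. Take vertical axes through $1,3,5$ for objects $1,2,3$. Give pixels $0,2,4,6$ the lists $\{0,1\},\{1,2\},\{2,3\},\{0,3\}$, and give all other pixels the list $\{0\}$. Then raise $u_0(0)$ to $K/2$.

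For large $K$, only two labelings have energy below $K$. On the four pixels they read $(0,2,2,0)$ and $(1,1,3,3)$, with energies $K/2+O(1)$ and $O(1)$. Passing from the first to the second needs two new object labels at once. Hence the first is an arbitrarily poor local minimum for double expansion.

**Optimization with Separators:** Let $G$ be the graph on $\mathcal P$ whose edges are the pairs in $\mathcal N$ and in all $\mathcal S^a$. Although $G$ has many long edges, deleting $o(N)$ edges breaks it into small pieces. This gives the following theorem, proved in Supplement A.

**Theorem 3.1** *Fix $m\ge2$. A global minimum of (1) can be found in time*

*(a) $2^{O(N^{1-\epsilon})}$, for some $\epsilon=\epsilon(m)>0$, if all angles between axes are multiples of $45^\circ$;*

*(b) $2^{O(N/\log N)}$, if the axes have fixed directions of rational slope;*

*(c) $2^{O(N(\log\log N/\log N)^{1/(m-1)})}$ for arbitrary axes.*

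**Optimization with Any Algorithm:** In the example above, a chain of mirror images acts as a wire. A pixel with list $\{1,2,3\}$ can join three wires and select exactly one. A connected region with list $\{1,2\}$ must take a single label, since objects cannot touch, so it copies a bit between wires.

The difficulty is to fit a formula of size $s$ into $O(s\log s)$ pixels using only three mirrors. Two of the mirrors compose to a rotation $z\mapsto(\gamma/\delta)z$, where $\gamma,\delta$ are coprime Gaussian integers. We use this rotation to exchange a base-$\gamma$ digit of an address for a base-$\delta$ digit, which is one stage of a butterfly network. The stages are packed along a spiral. Supplement B gives the proof.

**Theorem 3.2** *Fix $m\ge3$ directions of rational slope, two of which form an angle that is not a multiple of $45^\circ$. A 3-SAT formula with at most $s$ variables and $s$ clauses can be transformed in polynomial time into axes with these directions and lists on a square image with $N=\Theta(s\log s)$ pixels, such that the following holds for $w_{pq}\equiv1$ and every $K>8N$:*

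- *if the formula is satisfiable, then $\min f\le8N$;*
- *otherwise $\min f\ge K$.*

*Consequently, under ETH, no algorithm running in time $2^{o(N/\log N)}$ approximates (1) within a factor $2^N$ for these directions.*

For the last statement, take $K=9N2^N$ and note that $N/\log N=\Theta(s)$.

## 4 Applications

In this section the directions are as in Theorem 3.2, and lower bounds assume ETH.

**Three objects are the threshold.** For $m=2$, the double $1$-expansions of $\mathbf x\equiv2$ include all labelings. Order the labels as $1<0<2$. Each boundary term is then a convex function of the difference of positions, and each symmetry term is a cut function of a threshold. So the energy is submodular for any axes, and one graph cut minimizes it [17]. A third object raises the complexity to $2^{\Theta(N/\log N)}$. Any further fixed number of objects changes only the constant in the exponent.

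**The move cannot take another label.** Define a *triple expansion* by letting each pixel choose among $\alpha$, $\beta$, the background and its old label. The labeling $\mathbf x\equiv3$ has finite energy, and its triple expansions with $\{\alpha,\beta\}=\{1,2\}$ are all labelings by $0,1,2,3$. Thus one optimal triple expansion needs time $2^{\Omega(N/\log N)}$. Theorem 3.1(b) matches this, since its proof allows any restriction of the labels at each pixel.

**Symmetry is harder than the other priors.** The star and compact priors of [9] involve only adjacent pixels, so dynamic programming over rows solves them in time $2^{O(\sqrt N)}$. For the symmetry prior, that much time does not suffice even for a factor $2^N$.

**Appearance models.** The unary terms of [9] are negative log-likelihoods, and lists can be written in this form. Let the colors be the subsets $A$ of the label set. Let $\Pr(A\mid\theta^l)$ be proportional to $1$ if $l\in A$ and to $e^{-K}$ otherwise. Normalization adds the same $O(1)$ amount to every unary term, so the gap becomes $O(N)$ against $K$.

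## 5 Conclusions

For three or more fixed rational directions, and assuming ETH, the symmetry energy has complexity $2^{\Theta(N/\log N)}$ exactly when some angle is not a multiple of $45^\circ$. For these directions, the guarantee of double expansion cannot be extended to the symmetry prior by any efficient algorithm, and one more label makes the move intractable. These are worst-case results, and they do not conflict with the good behavior on natural images reported in [9]. We do not claim that parts (a) and (c) of Theorem 3.1 are optimal.

# Supplementary Material

## A Proof of Theorem 3.1

Constants may depend on $m$ and, in case (b), on the directions.

**Lemma A.1** *For every integer $r\ge2$ there are probability distributions $\mu_p$, $p\in\mathcal P$, on a countable set such that $\|\mu_p-\mu_q\|_1=O(1/r)$ for every edge $pq$ of $G$, and each point lies in the support of at most $J$ of them. Here $J$ is $r^{O(1)}$ in case (a), $2^{O(r)}$ in case (b), and $2^{O(r^{m-1}\log r)}$ in case (c).*

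*Proof.* Choose coordinates in which the first axis is the real line. The pixels now form a rotated and shifted unit lattice, and $\sigma_1(z)=\bar z$. In case (b) there is a fixed integer $d$ with $d\rho_a\in\mathbb Z[\mathrm i]$ for all $a$. In case (a) we can take $d=1$.

For $k\in\{1,\dots,r\}^{m-1}$ write $\rho^k=\prod_{a\ge2}\rho_a^{k_a}$. Let $V$ be the set of all vectors $\rho^kt_a$ and $\rho^k\bar t_a$. We define a random vector $\tau$ whose law changes by $O(1/r)$ in total variation under a shift by any element of $V$.

- In cases (a) and (b), let $\tau=\sum_a(y_at_a+y'_a\bar t_a)$, with independent coefficients uniform on the points of $d^{-mr}\mathbb Z[\mathrm i]$ in the square $[0,r)^2$. Each $\rho^k$ is a unit vector of this lattice, which gives the required invariance. There are at most $(rd^{mr})^{4m}$ outcomes.
- In case (c), let $\tau=\sum_{v\in V}n_vv$, with independent $n_v$ uniform on $\{1,\dots,r\}$. There are at most $r^{2mr^{m-1}}$ outcomes.

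Choose $k$ uniformly and independently of $\tau$. By a fair coin, let $g(z)$ be $\rho^kz+\tau$ or $\rho^k\bar z+\tau$. Replacing $g$ by $g\circ\sigma_a$ flips the coin, changes at most one coordinate of $k$ by one, and shifts $\tau$ by an element of $V$ determined by $k$ and the coin. Hence the laws of $g$ and $g\circ\sigma_a$ differ by $O(1/r)$.

For $z\in\mathbb C$ let $\mu_z$ be the law of $[g(z)+\eta]$, where $\eta$ is independent and uniform on $[0,r)^2$. We have just shown that $\|\mu_z-\mu_{\sigma_az}\|_1=O(1/r)$. Since $g$ is an isometry, averaging over $\eta$ gives $\|\mu_z-\mu_{z'}\|_1=O(1/r)$ whenever $|z-z'|\le2$. Together these estimates cover all edges of $G$.

Finally, for each value of $g$, only $O(r^2)$ pixels can produce a given point. This gives the bounds on $J$. ∎

Choose $r$ so that $J\le\sqrt N$. In the three cases, $r$ can be of order $N^\epsilon$ with $\epsilon<1/2$, $\log N$, and $(\log N/\log\log N)^{1/(m-1)}$, respectively.

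Let $U\subseteq\mathcal P$ be nonempty. For $W\subseteq U$, let $\partial_UW$ be the set of edges between $W$ and $U\setminus W$. Put $W_{z,t}=\{p\in U:\mu_p(z)>t\}$. Since $G$ has bounded degree,

$$\sum_z\int_0^1|\partial_UW_{z,t}|\,dt=\sum_{pq\in E(G[U])}\|\mu_p-\mu_q\|_1\le\frac Cr|U|=\frac Cr\sum_z\int_0^1|W_{z,t}|\,dt$$

for a constant $C$. So some nonempty $W\subseteq U$ has $|W|\le\sqrt N$ and $|\partial_UW|\le C|W|/r$. Exhaustive search finds one in time $2^{O(\sqrt N\log N)}$.

Start with $U=\mathcal P$ and remove such sets repeatedly. This partitions $\mathcal P$ into pieces of size at most $\sqrt N$, with at most $CN/r$ edges between pieces. Enumerate the labels of the endpoints of these edges. For each choice, minimize over each piece separately by exhaustive search. The total time is $2^{O(N/r+\sqrt N\log N)}$. ∎

## B Proof of Theorem 3.2

We use three objects, and omit all other object labels from every list. Number the objects so that the angle between axes 1 and 2 is not a multiple of $45^\circ$. Constants depend only on the three directions. We first work in the continuous plane and choose the pixel size in Sec. B.5.

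### B.1 The Axes

Let axes 1 and 2 pass through the origin. Then $\sigma_2\sigma_1(z)=\omega z$, where $\omega\in\mathbb Q(\mathrm i)$ has modulus 1 and is not $\pm1$ or $\pm\mathrm i$.

Write $\omega=\gamma/\delta$ with coprime Gaussian integers, and put $\nu=|\gamma|^2=|\delta|^2>1$. Coprimality implies that $\delta$ is a unit multiple of $\bar\gamma$, that $\nu$ is odd, and that $\omega$ has infinite order. It also gives $\omega=(A+B\mathrm i)/\nu$ with integers $A,B$ such that $B\neq0$ and $\gcd(2A,\nu)=1$.

The ring $\mathbb Z[\omega,\omega^{-1}]$ contains $\omega+\omega^{-1}=2A/\nu$, and hence $1/\nu$. It also contains $\nu\omega-A=B\mathrm i$. Therefore it contains $B\Lambda$, where

$$\Lambda=\mathbb Z[\mathrm i][1/\nu].$$

We position axis 3 by choosing $t_3=\sigma_3(0)$, which can be any vector normal to its direction. Take a nonzero rational normal vector and divide it by a suitable integer, so that $((\omega-1)Bt_3)^{-1}\in\mathbb Z[\mathrm i]$.

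Let $\Gamma=\langle\sigma_1,\sigma_2,\sigma_3\rangle$. The commutator of $\sigma_2\sigma_1$ and $\sigma_3\sigma_1$ is the translation by $(\omega-1)t_3$. Conjugating it by powers of $\sigma_2\sigma_1$ and composing, we find that **$\Gamma$ contains the translation $T_y$ for every $y\in\Lambda$**.

Let $D=\langle\sigma_1,\sigma_2\rangle$. This is an infinite dihedral group that fixes the origin. Let $d$ be the least common denominator of $\rho_1,\rho_2,\rho_3$. It is odd, since a primitive Pythagorean triple has odd hypotenuse.

### B.2 Connectors

Let $\mathcal C$ be the graph on $\Gamma$ with an edge of color $a$ between $g$ and $\sigma_ag$, for all $g$ and $a$.

**Lemma B.1** *Let $k\in\{2,3\}$, let $g_1,\dots,g_k\in\Gamma$ have distinct cosets $Dg_l$, and let $a_1,\dots,a_k\in\{1,2\}$. Then $\mathcal C$ contains a finite tree whose leaves are exactly $g_1,\dots,g_k$, in which the neighbor of $g_l$ is $\sigma_{a_l}g_l$, and which contains no vertex $\sigma_{3-a_l}g_l$.*

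*Proof.* Let $F$ consist of all $g_l$ and $\sigma_{3-a_l}g_l$. We first show that one component of $\mathcal C-F$ contains all but finitely many vertices.

Fix words in the reflections for $T_1$ and $T_{\mathrm i}$. They give paths from any $g$ to $T_1g$ and $T_{\mathrm i}g$, and these paths meet $F$ for only finitely many $g$. The paths that avoid $F$ connect each orbit $\{T_ng:n\in\mathbb Z[\mathrm i]\}$ like a square grid with finitely many edges deleted. So all but finitely many elements of the orbit lie in one component $\mathcal C_g$. Moreover, all but finitely many orbits lose no edges and lie entirely in their component.

For $n\in d\mathbb Z[\mathrm i]$ we have $\sigma_aT_ng=T_{\rho_a\bar n}\sigma_ag$, with $\rho_a\bar n\in\mathbb Z[\mathrm i]$. Thus infinitely many edges of color $a$ join the orbits of $g$ and $\sigma_ag$, and $\mathcal C_g=\mathcal C_{\sigma_ag}$. All $\mathcal C_g$ are therefore the same component, and it misses only finitely many vertices.

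The edges of colors 1 and 2 make $Dg_l$ a two-way infinite path. Hence $\sigma_{a_l}g_l$ starts an infinite path that avoids $F$, so it belongs to the large component. Take a minimal subtree of that component containing these $k$ vertices, and attach the leaves $g_l$. ∎

We call this tree a *connector*. It defines a relation on values $b_1,\dots,b_k\in\{1,2\}$. The values are *accepted* if some set of *active* edges covers every internal vertex exactly once, and contains the edge at $g_l$ precisely when $b_l=a_l$. Active and inactive edges alternate at vertices of degree two. This has two consequences.

- Suppose $k=2$ and $g_1,g_2$ preserve orientation. The tree is then a path of even length. It accepts exactly when $b_1=b_2$ if $a_1\ne a_2$, and exactly when $b_1\ne b_2$ if $a_1=a_2$.
- Suppose $k=3$. The tree has one vertex of degree three. It accepts when exactly one of three literals, one for each $b_l$, is true. The tree determines the signs of these literals.

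### B.3 The Network

Standard linear-size reductions turn the formula into a 1-in-3-SAT instance [16] with boundedly many occurrences of each variable. First replace each variable by a cycle of implications between copies. Then replace each clause $x\vee y\vee z$, with literals repeated if necessary, by

$$R(\neg x,e_1,e_2)\wedge R(e_2,y,e_3)\wedge R(e_3,e_4,\neg z),$$

where $R$ means "exactly one" and the $e_j$ are new. Choose $L\ge1$ such that $\nu^L=\Theta(s)$ bounds the numbers of variables and of constraints.

The *butterfly* has levels $0,\dots,L$, each a copy of $\{1,\dots,\nu\}^L$. Nodes at levels $j$ and $j+1$ are adjacent if they agree outside position $j+1$.

We use Beneš's theorem [2] in the following form. Distinct sources at level 0 can be joined to any prescribed distinct targets at level 0 by walks that go up to level $L$ and back, so that each node is visited at most twice in total. The walks can be found in polynomial time. Indeed, join each source to its target after deleting their first positions. This gives a bipartite multigraph of degree at most $\nu$. Color its edges with $\nu$ colors by König's theorem [6], write the color in position 1, and recurse in each color class.

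Place the variables at distinct nodes of level 0, and do the same for the constraints. Split the occurrences into $O(1)$ matchings and route each matching. At every step of every walk put a new variable, joined to the preceding variable by a *link*. Each 1-in-3 constraint now acts on three variables at a single node.

Each node holds $O(1)$ variables, and each variable is in $O(1)$ links and constraints. Links are equalities, except that the last link of a walk may be an inequality. We choose these signs in Sec. B.4.

Let $Q$ be a power of two with $4\nu^{L/2}<Q\le8\nu^{L/2}$. The next lemma realizes all butterfly edges, up to bounded error, by boundedly many isometries.

**Lemma B.2** *The nodes can be given addresses $\xi\in\mathbb Z[\mathrm i]$ with $|\xi|\le Q$, distinct within each level, with the following property. If $\xi$ and $\xi'$ are the addresses of adjacent nodes at levels $j$ and $j+1$, then*

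$$|\omega\xi+Qe'/\delta-\xi'|\le2\tag{3}$$

*for some $e'\in\mathbb Z[\mathrm i]$ with $|e'|=O(1)$.*

*Proof.* Put $q_j=\delta^j\gamma^{L-j}$ and $r_j=\delta^j\gamma^{L-j-1}$, so that $q_j=\gamma r_j$ and $q_{j+1}=\delta r_j$. Fix $\nu$ digits representing the residues modulo $\gamma$, and likewise for $\delta$.

By the Chinese remainder theorem, a residue modulo $q_j$ corresponds to its lowest $j$ digits in base $\delta$ together with its lowest $L-j$ digits in base $\gamma$. List the former from lowest to highest, followed by the latter from highest to lowest. This identifies level $j$ with $\mathbb Z[\mathrm i]/(q_j)$. Adjacency between levels $j$ and $j+1$ becomes congruence modulo $r_j$.

Represent a node of level $j$ by $y$ with $|y|\le|q_j|=\nu^{L/2}$. Since $\nu$ is odd, $q_j$ is invertible modulo $Q$. Choose $\xi\equiv q_j^{-1}y\pmod Q$ with $|\xi|\le Q$. Representatives at one level differ by less than $Q$, so their addresses are distinct.

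For adjacent nodes, $y'-y=er_j$ with $e\in\mathbb Z[\mathrm i]$ and $|e|\le2\sqrt\nu$. Dividing by $r_j$ modulo $Q$ gives

$$\delta\xi'=\gamma\xi+e+Qe'$$

for some $e'\in\mathbb Z[\mathrm i]$. The bounds on $\xi,\xi',e$ give $|e'|=O(1)$. Dividing by $\delta$ gives (3). ∎

### B.4 The Layout

We must place $L+1$ levels in a disc of radius $O(\sqrt L)$, with each level close to the rotated image of the previous one.

**Lemma B.3** *There are points $\zeta_0,\dots,\zeta_L$ at pairwise distance at least 1, with $|\zeta_j|=O(\sqrt L)$ and $|\zeta_{j+1}-\omega\zeta_j|\le2\pi$.*

*Proof.* Start at $1$ and visit the circles of radii $R=1,2,\dots$ in turn. On circle $R$, let $q$ be the power of two in $(R,2R]$. Choose an odd $n$ with $|\arg\omega-2\pi n/q|\le2\pi/q$, and rotate $q-1$ times by $2\pi n/q$.

This visits every vertex of a regular $q$-gon with side $2R\sin(\pi/q)\ge2$. Each step differs from multiplication by $\omega$ by at most $2\pi R/q\le2\pi$. Move to the next circle by multiplying by $\omega(R+1)/R$. The first $R$ circles supply at least $R^2/2$ points. ∎

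Choose $c\in\Lambda$ such that $c,\sigma_1c,\sigma_2c$ are distinct modulo $d^{-1}\mathbb Z[\mathrm i]$. This is possible because $\Lambda$ is dense and the excluded set is closed and nowhere dense. Fix a power $\varepsilon\le1/20$ of $1/\nu$ such that these three cosets are at least $20\varepsilon$ apart. Put $\lambda=\varepsilon/Q\le\varepsilon/8$.

Greedily give each variable $v$ an index $k_v\in\{0,\dots,C_0-1\}$, so that variables of the same level whose addresses are within distance 20 get different indices. A constant $C_0$ suffices. If $v$ has level $j$ and address $\xi_v$, define

$$n_v=[(C_0+2)\zeta_j]+k_v,\qquad z_v=c+n_v+\lambda\xi_v.$$

Note that $n_v$ determines both the level and the index. The *plate* $B_v$ is the axis-parallel square with center $z_v$ and side $8\lambda$.

**Separation.** *All the sets $B_v,\sigma_1B_v,\sigma_2B_v$ are pairwise at least $8\lambda$ apart.*

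To see this, note that $B_v$ lies within $2\varepsilon$ of $c+n_v$. So the three families lie within $2\varepsilon$ of the three respective cosets, and are separated from each other. Within a family it suffices to compare two plates. If $n_u\ne n_v$, they are at least $1-4\varepsilon$ apart. If $n_u=n_v$, then $|\xi_u-\xi_v|>20$, so they are at least $20\lambda-8\sqrt2\lambda>8\lambda$ apart.

From now on, "constraint" includes links. For each constraint on variables $v_1,\dots,v_k$ we choose orientation-preserving maps $g_1=\mathrm{id},g_2,\dots,g_k\in\Gamma$ with

$$|g_l(z_{v_1})-z_{v_l}|\le2\lambda.\tag{4}$$

For a 1-in-3 constraint, let $g_l$ be the translation by $k_{v_l}-k_{v_1}$. These translations are distinct, so their cosets of $D$ are distinct.

For a link between $u=v_1$ at level $j$ and $v=v_2$ at level $j+1$, let

$$g_2(z)=\omega(z-c-n_u)+c+n_v+\varepsilon e'/\delta,$$

with $e'$ from Lemma B.2. The translation part lies in $\Lambda$, so $g_2\in\Gamma$, and (3) gives (4). If $g_2$ were in $D$, it would fix the origin and equal $\sigma_2\sigma_1$. Then $|\sigma_1z_u-\sigma_2z_v|\le2\lambda$, contrary to separation.

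By Lemma B.3, $n_v-\omega n_u$ is a bounded element of the lattice $\delta^{-1}\mathbb Z[\mathrm i]$. The indices and $e'$ are also bounded. Hence **all maps $g_l$ come from a finite set that is independent of the formula**.

Using Lemma B.1, fix once and for all a connector for each possible triple of maps. For each possible link map, fix one connector for equality and one for inequality. The connector of a 1-in-3 constraint may have unwanted signs. We correct them by choosing equality or inequality on the last link of each of its three walks. The resulting system of connectors accepts some assignment if and only if the formula is satisfiable.

### B.5 The Image

Let $H$ be the finite set of all $g,\sigma_1g,\sigma_2g$, where $g$ is a vertex of one of the fixed connectors. The coefficients of these isometries lie in $\mathbb Q(\mathrm i)$. Let $d'$ be a common denominator. Put $\beta=2d^2+1$ and $\Delta=10(\beta+3)$.

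Let $S\ge\Delta$ be a large constant multiple of $d'$. Magnify the plane, including the axes, by the integer $S/\lambda=SQ/\varepsilon$. We keep the same names, so the length $\lambda$ becomes $S$. Every $g\in H$ now maps $d'\mathbb Z[\mathrm i]$ into $\mathbb Z[\mathrm i]$.

**Lemma B.4** *If $S$ is large enough, each constraint $\kappa$ can be given a point $p_\kappa\in d'\mathbb Z[\mathrm i]$, within distance $S$ of the center of its first plate, such that $|g(p_\kappa)-g'(p_{\kappa'})|\ge\Delta$ for all $g,g'\in H$ with $(g,\kappa)\ne(g',\kappa')$.*

*Proof.* Choose the points one at a time. There are $\Omega(S^2)$ candidates for $p_\kappa$. The constants below are independent of $S$.

First consider $\kappa'=\kappa$ and $g\neq g'$. If $g'^{-1}g$ is a translation, its length is $\Omega(S)$ and it excludes nothing. Otherwise $p\mapsto g'^{-1}g(p)-p$ has a nonzero linear part from a fixed finite set. It then excludes only points in a strip of width $O(1)$, which contains $O(S)$ candidates.

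An earlier constraint $\kappa'$ matters only if the center of its first plate is within $3S$ of one of $|H|^2$ specified points. By separation and bounded degree, there are $O(1)$ such constraints. Each excludes $O(1)$ candidates. So a candidate remains when $S$ is large. ∎

Draw the connector of $\kappa$ by sending each vertex $g$ to the pixel $g(p_\kappa)$. An edge of color $a$ becomes an exact pair of $\mathcal S^a$. By (4), each leaf lies in the plate of its variable.

Call the images of internal vertices *wire pixels*. Call a wire pixel a *reader* if it is the tree neighbor of a leaf. If $y$ is a wire pixel that is not a reader, then none of $y,\sigma_1y,\sigma_2y$ is a leaf, by Lemmas B.1 and B.4. For every such $y$, cut a *hole* around each of these three points, consisting of all pixels at $\ell_\infty$ distance at most $\beta+2$.

The *core* $X_v$ consists of the pixels of $B_v$ outside all holes. By Lemma B.4 it contains the leaves of $v$. It is also 4-connected. Indeed, the ring of pixels around a hole avoids all other holes and meets the plate in a connected set, so a path in the plate can detour around each hole.

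No wire pixel is in a core: readers lie in mirrored plates, and the other wire pixels are centers of holes. Assign lists as follows:

- a core pixel gets $\{1,2\}$;
- a wire pixel gets the set of colors of its tree edges;
- every other pixel gets $\{0,1,2\}$.

All plates, mirrored plates and connectors lie within $O(Q\sqrt L)$ of the origin. Take a square image of side $\Theta(Q\sqrt L)$ that contains them with a margin of $\Delta$. Then

$$N=\Theta(Q^2L)=\Theta(\nu^LL)=\Theta(s\log s).$$

Every step takes polynomial time. The points $\zeta_j$ are needed only to constant precision.

### B.6 Correctness

**Energy below $K$ gives a satisfying assignment.** Suppose $f(\mathbf x)<K$. Then $\mathbf x$ respects all lists and symmetry pairs, and different objects do not touch. Each core is connected and has list $\{1,2\}$, so it carries a single label $b_v$.

Declare a tree edge of color $a$ active if both its ends have label $a$. By symmetry, one end has label $a$ if and only if the other does. The label of a wire pixel is the color of exactly one of its edges, so it is covered by exactly one active edge. A leaf edge of color $a$ is active precisely when its core has label $a$. Thus every connector accepts, and the formula is satisfiable.

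**A satisfying assignment gives energy at most $8N$.** Here we must also respect the rounded pairs. Let $G_a$ be the graph on $\mathbb Z[\mathrm i]$ that joins each $p$ to $[\sigma_ap]$.

**Lemma B.5** *An exact pair is an entire component of $G_a$. For $a\in\{1,2\}$, the component of any pixel $p$ lies within distance $\beta$ of $\{p,\sigma_ap\}$.*

*Proof.* Every edge $pq$ satisfies $|q-\sigma_ap|=|p-\sigma_aq|<1$. This proves the first statement.

For $a\in\{1,2\}$ we have $\sigma_ap\in d^{-1}\mathbb Z[\mathrm i]$ with $d$ odd. So rounding has no ties, and the error $E(p)=|\sigma_ap-[\sigma_ap]|$ takes at most $d^2$ values. If $q=[\sigma_ap]$, then $E(q)\le|\sigma_aq-p|=E(p)$, with equality only if $[\sigma_aq]=p$. Thus iterating $p\mapsto[\sigma_ap]$ reaches a cycle of length at most two within $d^2$ steps.

Each component therefore has graph diameter at most $\beta$. By induction, a vertex $j$ edges from $p$ is within distance $j$ of $p$ or of $\sigma_ap$. ∎

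Take values $b_v$ accepted by all connectors, together with their active edges. Let $Y_v$ be the union of the components of $G_{b_v}$ that meet $X_v$. By Lemma B.5, $Y_v$ lies within distance $\beta$ of $X_v\cup\sigma_{b_v}X_v$. Give $Y_v$ the label $b_v$. Give each wire pixel the color of its active edge. Give all remaining pixels the label $0$.

We check that this labeling is well defined and that different objects do not touch, even in the 8-neighborhood.

- The sets $Y_v$ are pairwise disjoint and non-adjacent, by separation.
- Wire pixels are pairwise non-adjacent, by Lemma B.4.
- A wire pixel that is not a reader is more than $\beta+2$ away from every $X_v$, $\sigma_1X_v$ and $\sigma_2X_v$, because of its holes. So it is neither in nor adjacent to any $Y_v$.
- A reader $\sigma_aq$, with $q$ a leaf in $X_v$, lies in $\sigma_aB_v$. By separation it can be in or adjacent to $Y_u$ only if $u=v$ and $b_v=a$. In that case its leaf edge is active, so both rules give it the label $a$.

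The labeling respects all lists. The pixels with label $a\geq 1$ form a union of sets $Y_v$ with $b_v=a$ and of exact pairs given by active edges of color $a$. By Lemma B.5 this is a union of components of $G_a$, so $f^s=0$. Only finite boundary terms remain, and their sum is at most $|\mathcal N|\le8N$. This proves Theorem 3.2. ∎
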